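# Minimal Covers by Unions of the Pattern Languages: Uncomputable in General, NP-hard for Regular Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner of bounded unions of pattern languages avoids over-generalization by conjecturing a union that is minimal under inclusion among those containing the sample (MINL). Such a union always exists, and we ask how hard it is to find one. For every $k\ge 2$ and every finite alphabet of at least two letters, MINL for unions of $k$ non-erasing pattern languages is not computable. The oracles that solve it are exactly those of PA degree. Hence no conservative learner whose conjectures are sets of at most $k$ patterns identifies these unions, and no computable length bound makes all most fitting covers minimal. For regular patterns, erasing or not, MINL is NP-hard for every fixed $k$ that exceeds the alphabet size by a certain absolute constant. These unions are then polynomial-time inferable if and only if P = NP. Thus the dependence of the known efficient algorithms on a large alphabet cannot be removed unless P = NP.

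*Key words:* Pattern languages, Unions of languages, Inductive inference, Minimal languages, Conservative learning

## 1 Introduction

This paper concerns the inference from positive data [10] of unions of at most $k$ pattern languages [1]. Shinohara [23] showed that these unions are learnable for $k=2$, and Wright [25] showed it for every $k$. The standard strategy conjectures a union that contains the sample and has no proper subset of the same kind that does. Finding such a union is the MINL problem. Solving it amounts to learning consistently and conservatively.

For a single pattern, Angluin [1] showed that MINL is computable. For unions, the efficient algorithm of Arimura *et al.* [3] needs *compactness*, a property that reduces inclusion between unions to a syntactic test. Unions of $k$ non-erasing regular pattern languages have it when the alphabet has at least $2k+1$ letters [3], or $2k-1$ letters if $k\ge3$ [21]. In the erasing case $k+2$ letters suffice [24]. Over a fixed alphabet, such as that of DNA, these results allow only very few patterns.

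Ng and Shinohara [18] proposed to look instead for a *fittest cover* (FC), one that generates the fewest words up to a length $\ell$. They showed that fittest covers solve MINL once $\ell$ reaches the word lengths in suitable characteristic sets. They also observed that these lengths cannot be computed for general patterns, because inclusion is undecidable [12]. This does not tell us whether MINL can be computed in some other way, since inclusion is already undecidable when $k=1$. Two questions therefore remain. Can a minimal union of general patterns be computed at all? Can a minimal union of $k$ regular patterns be computed in polynomial time, for each fixed $k$, without a large alphabet? To our knowledge neither has been settled.

We answer the first question negatively, already for two patterns over two letters. An example shows the idea. The sample $\{0011, 00011, 00111\}$ is covered by "$00x1$" and also by "$0x11$". We place these two patterns in a common context, and pair each with a pattern $\beta$ that generates all the words on which they differ, except for the records of certain halting computations. If one machine halts, only the first pair is too large. If another machine halts, only the second is. We then prove that there is no third way to write the language, so an algorithm for MINL has to choose, and its choices separate two recursively inseparable sets. The form of $\beta$ is adapted from Bremer and Freydenberger [5], who build on [9,12]. The two-sided construction and the exclusion of other descriptions are what we add.

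We then turn to regular patterns. There is an absolute constant $\kappa$ such that MINL is NP-hard for every alphabet $\Sigma$ of at least two letters and every fixed $k\ge card(\Sigma)+\kappa$. This holds although membership, inclusion and equivalence are all decidable in polynomial time for these unions. Unless P = NP, the alphabet size assumed in [24] is thus optimal up to an additive constant, and that in [3,21] up to about a factor of two.

The related hardness results that we know concern other tasks. Separating positive from negative examples by a subsequence or a regular pattern is NP-hard [11,16], and like those reductions ours reads a solution off a separating pattern. Minimizing the number of generated words is NP-hard for certain unions of substring patterns [19] and for automata [4]. In MINL, however, there are no negative examples and any minimal cover is acceptable, so we have to control all minimal covers at once.

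Finally we return to fittest covers. They give no computable route to MINL for general patterns, while for regular patterns they give an upper bound that matches our hardness result.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet containing $0$ and $1$. Its other letters, if any, are called *foreign*. The empty word is $\epsilon$, and $\subset$ denotes proper inclusion. A *factor* is a contiguous subword, and a *run* is a maximal factor made of one repeated letter. For a set of words $S$, we write $S^{\le \ell}$ for its words of length at most $\ell$ and, when $S$ is finite, $\lceil S\rceil$ for the greatest length in $S$.

A *pattern* is a non-empty word over $\Sigma$ and an infinite set of variables. It is *regular* if no variable occurs twice. The sets of all patterns and of all regular patterns are **PAT** and **RP**. Each $*$ in a pattern stands for a variable that occurs nowhere else. A *segment* of a pattern is a maximal factor consisting of constants.

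We write $p\preceq q$ if $p=q\theta$ for a substitution $\theta$ of non-empty words for variables, where these words may contain variables. For sets of patterns, $P\sqsubseteq Q$ means that each $p\in P$ has $p\preceq q$ for some $q\in Q$. The language $L(p)$ consists of the $w\in\Sigma^*$ with $w\preceq p$, and $L(P)=\bigcup_{p\in P}L(p)$. The relation $P\sqsubseteq Q$ is decidable and implies $L(P)\subseteq L(Q)$. Allowing variables to be replaced by $\epsilon$ gives the *erasing* languages $L_\epsilon(p)$ and $L_\epsilon(P)$.

A *$k$-union* is the language of a set of at most $k$ patterns from the class under discussion. Such a set is a *cover* of $S$ if its language includes $S$.

**Definition 1** *Let $\mathcal P$ be a class of patterns and $S$ a finite non-empty set of words that has a cover.*

*(1) $\mathbf{MINL}(\mathcal P,S,k)$ is the problem of finding a cover $P$ of $S$ such that no cover $Q$ has $L(Q)\subset L(P)$.*

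*(2) $\mathbf{FC}(\mathcal P,S,k,\ell)$ is the problem of finding a cover $P$ that minimizes $card(L(P)^{\le\ell})$, among the covers in which every pattern generates a word of $S$ [18].*

*The erasing versions are defined with $L_\epsilon$ in place of $L$.*

**Lemma 2 ([1])** *If $|p|=|q|$ and $L(q)$ contains every word of length $|p|$ in $L(p)$, then $p\preceq q$.*

An oracle has *PA degree* if, for every two disjoint recursively enumerable (r.e.) sets, it computes a set that includes one of them and is disjoint from the other. No computable set has PA degree, but some low sets do [13].

### 2.1 Inductive inference

A *text* for $L$ is an infinite sequence whose elements are exactly the words of $L$. A *learner* maps finite sequences of examples to sets of at most $k$ patterns. It *identifies* the $k$-unions if, on every text for a $k$-union $L$, its conjectures converge to a set that generates $L$.

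A learner is *consistent* if each conjecture covers the examples read so far. It is *conservative* if it abandons a conjecture only when that conjecture fails to cover them. A class is *polynomial-time inferable* if it is identified by a consistent and conservative learner that answers after every example, in time polynomial in the total length of the examples.

A *tell-tale* for $L$ is a finite $T\subseteq L$ such that no $k$-union $L'$ has $T\subseteq L'\subset L$ [2]. A *characteristic set* for $L$ is a finite $T\subseteq L$ such that every $k$-union including $T$ includes $L$. The following is a consequence of finite elasticity.

**Theorem 3 ([14,17,20,22,25])** *For each $k$, every language has a characteristic set within the $k$-unions of non-erasing pattern languages, and within the $k$-unions of erasing regular pattern languages.*

The next lemma is standard, and holds relative to any oracle.

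**Lemma 4** *In these classes, and for non-erasing regular patterns:*

*(a) A conservative learner that identifies the $k$-unions never conjectures a proper superset of a $k$-union containing the examples read so far.*

*(b) A solver for MINL yields a consistent and conservative learner that identifies the $k$-unions.*

*Proof.* (a) Otherwise, continue the examples to a text for the smaller language. The learner keeps its wrong conjecture forever.

(b) Call the solver on the first example, and afterwards whenever the current conjecture fails to cover the examples. Once a characteristic set for the target $L$ has appeared, the conjecture includes $L$. It was chosen minimal for a subset of $L$, so it generates exactly $L$ and is never changed. ∎

## 3 MINL for unions of the pattern languages

In this section patterns are non-erasing and $k\ge2$. We fix two disjoint r.e. sets $A_0$ and $A_1$. From a number $e$ we will construct a $k$-union, any description of which reveals an $i$ with $e\notin A_i$.

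### 3.1 Describing computations by patterns

We use Conway's arithmetical form of register machines.

**Lemma 5 (cf. [6])** *For every r.e. set $A$ there are $M\ge3$, positive integers $a_r,b_r$ $(1\le r\le M)$, and a computable sequence of integers $n_e\ge2$ with the following property. Define $g(Mt+r)=a_rt+b_r$ for $t\ge0$. Then $e\in A$ if and only if the sequence $n_e,g(n_e),g(g(n_e)),\ldots$ reaches $1$.*

*Proof.* Take a register machine that accepts $A$ by halting with all registers empty. Assign distinct primes to its registers and non-halting states, and assign $1$ to the halting state. Encode a configuration by the number of its state, times each register prime raised to the contents of that register. Let $M$ be the product of all the primes.

One step multiplies the code by a positive rational that depends only on the residue $r$ of the code modulo $M$. The denominator of this rational divides both $M$ and $r$. This defines $a_r$ and $b_r$. On the remaining residues let $g$ be the identity. ∎

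Let $p_0=00x1$ and $p_1=0x11$, and let $D=L(p_0)\cap L(p_1)=00\Sigma^*11$.

**Lemma 6** *From $e$ one can compute a finite set $R_e$ of patterns such that, for $i\in\{0,1\}$:*

*(a) every pattern in $R_e$ begins with $0$ and ends with $1$, and $L(R_e)\cap D=\emptyset$;*

*(b) if $e\notin A_i$, then $L(p_i)\subseteq D\cup L(R_e)$;*

*(c) if $e\in A_i$, then $L(p_i)-(D\cup L(R_e))$ contains a word without the factor $1111$.*

*Proof.* For an r.e. set $A$, with the data of Lemma 5, let $\Pi(A,e)$ consist of the following strings. Here $y$ and $z$ are variables.

(1) $\epsilon$, $\ 1$, $\ 0*$, $\ {*}0$, $\ {*}11{*}$, and ${*}\xi{*}$ for each foreign letter $\xi$.

(2) $10^j1{*}$ for $1\le j<n_e$, $\ 10^{n_e+1}{*}$, and ${*}001$.

(3) For $1\le r\le M$,

$$
\begin{array}{ll}
{*}\,1\,y^M0^r\,1\,y^{a_r}0^{b_r+1}\,{*}, &\\
{*}\,1\,y^M0^r\,1\,0^j\,1\,{*} & (0\le j<b_r),\\
{*}\,1\,y^Mz^M0^{M+r}\,1\,y^{a_r}0^{b_r+j}\,1\,{*} & (0\le j<a_r).
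\end{array}
$$

Call a word *good* if it cannot be obtained from any of these strings by a substitution, erasing allowed. We show that a good word exists if and only if $e\in A$.

By (1) and (2), a good word has the form $10^{m_0}10^{m_1}1\cdots0^{m_s}1$ with all $m_l\ge1$, $m_0=n_e$ and $m_s=1$. Suppose that $m_l=Mt+r$ and $m_{l+1}\ne g(m_l)$. If $m_{l+1}>g(m_l)$, the first string of (3) applies with $y=0^t$. If $m_{l+1}<b_r$, the second applies. Otherwise $m_{l+1}=a_rt'+b_r+j$ with $t'<t$ and $0\le j<a_r$, and the third applies with $y=0^{t'}$ and $z=0^{t-t'-1}$. So a good word lists an orbit of $g$ from $n_e$ to $1$, and $e\in A$.

Conversely, let $e\in A$ and take the word that lists the orbit up to its first $1$. The numbers $m_l$ are then distinct. This word avoids (1) and (2). Suppose it is an instance of a string in (3). If the value of $y$ or $z$ contained a $1$, its cube would contain some word $10^j1$ at two different places, which is impossible. So both values lie in $0^*$. The instance then exhibits an $l$ with $m_{l+1}\ne g(m_l)$, which is also impossible. Hence the word is good.

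Now take the patterns

$$00\,\pi\,01\quad(\pi\in\Pi(A_0,e)),\qquad 01\,\pi\,11\quad(\pi\in\Pi(A_1,e)),\qquad 00{*}\xi1,\quad 0\xi{*}11\quad(\xi\text{ foreign}).$$

Let $R_e$ contain every pattern obtained from one of them by deleting all occurrences of some, possibly none, of its variables. Then $L(R_e)$ is the union of their erasing languages.

Part (a) is immediate. For (b), split the words of $L(p_0)$ by their last letter but one, and the words of $L(p_1)$ by their second letter. For (c), take $00w01$ if $i=0$ and $01w11$ if $i=1$, where $w$ is good for $A_i$. ∎

### 3.2 Replacing a union by one pattern

Write $R_e=\{\rho_1,\ldots,\rho_\mu\}$, renaming variables so that no two of these patterns share one. Let $t_j$ be $\rho_j$ with every variable replaced by $0$. Put $\tau=\sum_j|\rho_j|$ and $N=2\tau+k+7$, and define the words

$$\#=0\,1^{2N+1}\,0,\qquad h_j=0^N\,t_j\,0\,0^N,\qquad t=0h_10h_20\cdots h_\mu0,$$

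$$u=0^{\mu+1}\,\#\,0^\mu10^\mu\,\#\,t\,1^N,\qquad v=0\,1^N\,t .$$

With new variables $y,z,x_1,\ldots,x_\mu,r_0,\ldots,r_\mu$, let

$$\beta=yz\,\#\,y\,x_1\cdots x_\mu\,z\,\#\,r_0\,(x_1^N\rho_1\,0\,x_1^N)\,r_1\cdots(x_\mu^N\rho_\mu\,0\,x_\mu^N)\,r_\mu .$$

As in [5], the variables $x_j$ select one of the patterns $\rho_j$. Note that $k<|\beta|<|u|$.

A *stretch* of a word is obtained by doubling the letters at some set of positions, possibly the empty set.

**Lemma 7** *(a) If $w\in L(R_e)$, then $uwv\in L(\beta)$.*

*(b) If $w$ begins with $0$, has no factor $1111$, and $uwv\in L(\beta)$, then $w\in L(R_e)$.*

*(c) No stretch of $u\,0011\,v$ is in $L(\beta)$.*

*Proof.* (a) Let $w\in L(\rho_i)$, and substitute for the variables of $\rho_i$ so as to obtain $w$. Put

$$x_i=1,\quad y=0^{\mu+1-i},\quad z=0^i,\quad r_{i-1}=0h_i0\cdots h_\mu0,\quad r_i=0h_10\cdots h_i0,$$

and replace every other variable by $0$. The result is $uwv$.

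We prove (b) and (c) together. Let $\beta\theta$ be the word in question. It has four runs of $1$s of length at least $N$. The first two come from the copies of $\#$ and have length greater than $2N$. The other two come from the copies of $1^N$ and have length at most $2N$. The two copies of $\#$ in $\beta$ must therefore fall on the first two of these runs. It follows that $(yz)\theta\in0^+$ and that $(yx_1\cdots x_\mu z)\theta$ contains a $1$. Hence some $x_i\theta$ contains a $1$.

We claim that $x_i\theta\in1^+$. In case (b), $|(yz)\theta|=\mu+1$, so each $x_j\theta$ is a single letter. In case (c), the word has at most $2\tau+6<N$ runs of $1$s. If $x_i\theta$ contained both letters, then $(x_i\theta)^N$ would contain $N$ occurrences of $01$ or $N$ occurrences of $10$, which is too many.

The two copies of $(x_i\theta)^N$ around $(\rho_i\theta)0$ lie to the right of the second $\#$ and are separated by a $0$. So they lie in the third and fourth long runs. Since $\rho_i0$ begins and ends with $0$, the word $(\rho_i\theta)0$ is exactly the word between these two runs.

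In case (b) this gives $\rho_i\theta=w$. In case (c), $(\rho_i\theta)0$ is a stretch of $00110$. As $\rho_i$ ends with $1$, we get $\rho_i\theta\in D$, contrary to Lemma 6(a). ∎

### 3.3 The descriptions of one language

Let $C=\{0^j\mid1\le j\le k-2\}$, which is empty when $k=2$. Define

$$L_e=C\cup L(\beta)\cup uDv,\qquad P_i=C\cup\{\beta,\ u\,p_i\,v\}\quad(i=0,1).$$

**Lemma 8** *(a) $L_e\subseteq L(P_i)$, with equality if and only if $e\notin A_i$.*

*(b) If $Q$ has at most $k$ patterns and $L(Q)=L_e$, then $P_0\sqsubseteq Q$ or $P_1\sqsubseteq Q$.*

*Proof.* Part (a) follows from Lemma 6(b),(c) and Lemma 7(a),(b). We prove (b) in three steps.

*Step 1: all patterns but one are determined.* The words of $L_e$ shorter than $\beta$ are those of $C$. A pattern with a variable generates a word of its own length that contains a $1$. So the patterns of $Q$ shorter than $\beta$ are exactly the words of $C$, and at most two other patterns remain.

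The words of length $|\beta|$ in $L_e$ belong to $L(\beta)$. By Lemma 2, every pattern of length $|\beta|$ in $Q$ is therefore $\preceq\beta$. The word $u\,0011\,v$ is not in $L(\beta)$, by Lemma 7(c), so it is generated by some $\gamma\in Q$ longer than $\beta$. The one remaining pattern $\gamma'$ must generate all the shortest words of $L(\beta)$. Lemma 2 gives $\beta\preceq\gamma'\preceq\beta$.

Consequently $\gamma$ generates all of $uDv-L(\beta)$. In particular it generates the stretches $u\,00011\,v$ and $u\,00111\,v$.

*Step 2: $\gamma$ begins with $u$ and ends with $v$.* Fix $\theta$ with $\gamma\theta=u\,0011\,v$. Suppose that some position of $u$ or $v$ lies in the image of a variable. Double the corresponding letter in the value of that variable. This yields a stretch of $u\,0011\,v$ in $L(\gamma)$, in which one of the runs of $u$ or $v$ has become longer. By Lemma 7(c), this stretch must belong to $uDv$.

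But $u$ ends with $1$ and $v$ begins with $0$, while the words of $D$ begin with $0$ and end with $1$. Hence every word of $uDv$ has the runs of $u$ as its first runs and those of $v$ as its last runs, with their original lengths. This is a contradiction. So $\gamma=u\,\delta\,v$ for a pattern $\delta$ that generates $0011$, $00011$ and $00111$.

*Step 3: the middle of $\gamma$.* Consider $\delta\theta=0011$. If the third letter lies in the image of a variable that occurs only once, then $p_0\preceq\delta$, and so $P_0\sqsubseteq Q$. If the second letter does, then $P_1\sqsubseteq Q$.

Suppose neither holds. The only non-empty words that occur twice in $0011$ are $0$ and $1$. So, up to renaming, $\delta=\delta_1\delta_2$ with

$$\delta_1\in\{00,\ y0,\ yy\},\qquad\delta_2\in\{11,\ 1z,\ zz\}.$$

The only suffix of $00011$ that $\delta_2$ generates is $11$. Thus $\delta_1$ generates $000$, and $\delta_1=y0$. In the same way, $00111$ forces $\delta_2=1z$. Then $\gamma$ generates $u\,0010\,v$. Since $0010$ ends with $0$, it is in neither $D$ nor $L(R_e)$. By Lemma 7(b), $u\,0010\,v\notin L_e$, a contradiction. ∎

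**Theorem 9** *Let $card(\Sigma)\ge2$ and $k\ge2$. For an oracle $X$, the following three statements are equivalent:*

*(i) $X$ computes a function that maps each $S$ to a solution of $\mathbf{MINL}(\mathbf{PAT},S,k)$;*

*(ii) $X$ computes a conservative learner that identifies the $k$-unions of non-erasing pattern languages;*

*(iii) $X$ has PA degree.*

*Proof.* (i)⇒(ii) is Lemma 4(b).

(ii)⇒(iii). Let $A_0$ and $A_1$ be disjoint r.e. sets, and let $e$ be given. Since $e$ lies outside at least one of them, $L_e$ is a $k$-union by Lemma 8(a). A text for $L_e$ can be computed from $e$. Run the learner on it until it conjectures a set $Q$ with $P_i\sqsubseteq Q$ for some $i$, and output this $i$. By Lemma 8(b) this eventually happens.

We then have $L_e\subseteq L(P_i)\subseteq L(Q)$. By Lemma 4(a) the three languages are equal, so $e\notin A_i$. The set of those $e$ for which the output is $1$ therefore includes $A_0$ and is disjoint from $A_1$.

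(iii)⇒(i). Fix a computable enumeration of $\Sigma^*$. Write $L<L'$ if the first word on which the two languages differ belongs to $L'$. This is a linear order, and $L\subset L'$ implies $L<L'$. The pairs $(P,Q)$ with $L(P)<L(Q)$ and the pairs with $L(Q)<L(P)$ form disjoint r.e. sets. Using a separating set, $X$ can choose from any two sets of patterns one whose language is $\le$ that of the other.

Every cover of $S$ has a subset that is a cover and uses only patterns of length at most $\lceil S\rceil$. Up to renaming there are finitely many such covers, and they can be listed. By successive comparisons, $X$ finds one whose language is least under $<$. This cover solves MINL. ∎

**Corollary 10** *For $card(\Sigma)\ge2$ and $k\ge2$, no algorithm solves $\mathbf{MINL}(\mathbf{PAT},S,k)$ for all $S$, and no computable conservative learner identifies the $k$-unions of non-erasing pattern languages.*

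Since there are low PA degrees, MINL can be solved by oracles that do not solve the halting problem. The next result shows that its difficulty lies entirely in naming the patterns.

**Proposition 11** *There is an algorithm that, given $S$ and $w$, decides whether $w$ belongs to the $<$-least $k$-union including $S$.*

*Proof.* For each of the finitely many covers used above, compute the characteristic sequence of its language up to $w$. Take the lexicographically least of these sequences and return its last entry. ∎

The $k$-unions can therefore be learned conservatively if the conjectures are decision procedures for $k$-unions instead of sets of patterns. That conservative learning can depend on the hypothesis space is known [15]. Unions of two pattern languages are a natural example.

## 4 MINL for unions of the regular pattern languages

All patterns in this section are regular. Every argument applies to both the erasing and the non-erasing languages, and we write $L$ for either. We reduce from the following problem.

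**Theorem 12 ([8])** *Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\eta>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment falsifies at least a fraction $\eta$ of the clauses.*

The sample will force a cover to spend $k-1$ patterns on badly formed words, unless it generates all the well formed ones. The last pattern will then be able to omit a certain test word only if it encodes a nearly satisfying assignment.

### 4.1 Code words

Fix an integer $K>180/\eta$. Define the binary words

$$a=10^21,\quad b=10^31,\quad c=10^41,\quad f=10^51,\quad d=10^61,$$

$$G=d\,0\;c0a0b0\;c0a0b0\;1 .$$

A *slot* is one of the five words

$$\epsilon,\qquad\omega=0a0b0,\qquad\varphi=f^Kf,\qquad\varphi_a=f^Kaf,\qquad\varphi_b=f^Kbf.$$

The last three are *long*. We have $|G|=46$ and $|\omega|=12$. The word $G$ begins and ends with $1$, and $G\omega G$ has no factor $11$.

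A sequence of slots is *admissible* if $\epsilon$ is never next to a long slot. Let $Y$ be the set of words $Gz_1Gz_2\cdots z_nG$ with $n\ge0$ and $z_1,\ldots,z_n$ admissible. In such a word $G$ occurs only where displayed, because $0^6$ occurs only in $d$. If $y,y'\in Y$, then $y\omega y'\in Y$.

Let $F$ be the set of factors of words of $Y$. A *minimal forbidden word* [7] is a word outside $F$ whose proper factors all lie in $F$. Such a word is either a foreign letter or a binary word of length at least $2$. Put $\lambda=3(|G|+|\varphi_b|)$.

**Lemma 13** *Every minimal forbidden word has length at most $\lambda+1$.*

*Proof.* Let $\alpha u$ and $u\alpha'$ be in $F$, where $\alpha,\alpha'$ are letters and $|u|\ge\lambda$. Choose words $y_1\alpha uy_2$ and $y_3u\alpha'y_4$ in $Y$. The word $u$ contains $GzG$ for some slot $z$, and these are consecutive displayed copies of $G$ in both words. Admissibility concerns only neighbouring slots, so $y_1\alpha u\alpha'y_4\in Y$. Hence $\alpha u\alpha'\in F$. ∎

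Let $\kappa+1$ be the number of binary minimal forbidden words. It does not depend on $\Sigma$ or $k$. From now on $k\ge card(\Sigma)+\kappa$, and $h=k-card(\Sigma)-\kappa$. Define

$$R=\{\,{*}r{*}\mid r\text{ is a minimal forbidden word}\,\}\ \cup\ \{\,(G\omega)^iG1{*}\mid0\le i<h\,\}.$$

This set has $(card(\Sigma)-2)+(\kappa+1)+h=k-1$ patterns.

Choose $H_0\in Y$ containing every word of $F^{\le\lambda}$ as a factor. Let

$$E=G(\omega G)^\lambda,\qquad H=(G\omega)^h\,GG\,\omega H_0\,\omega H_0\,(\omega G)^t,$$

where $t$ is so large that $(\omega G)^t$ is longer than $E$ and longer than the rest of $H$. Both $H$ and $E$ are in $Y$. A *code word* is a word

$$[z_1,\ldots,z_n]=H\,z_1\,G\,z_2\cdots G\,z_n\,E$$

with $n\ge1$ and $z_1,\ldots,z_n$ admissible. Code words belong to $Y$, since the last slot of $H$ and the first slot of $E$ are both $\omega$.

For $m\ge2$ and $s=(s_1,\ldots,s_m)\in\{a,b\}^m$, define the pattern

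$$q_s=H*s_1*c*b*s_2*c*b*\cdots*s_{m-1}*c*b*s_m*E .$$

**Lemma 14** *(a) A word of $H\Sigma^*E$ is a code word if and only if it is not in $L(R)$.*

*(b) $[z_1,\ldots,z_n]\in L(q_s)$ if and only if either $n>m$, or $n=m$ and $z_j\in\{\omega,\varphi_{s_j}\}$ for some $j$.*

*Proof.* (a) No pattern $(G\omega)^iG1{*}$ with $i<h$ generates a word beginning with $H$. So code words, being in $F$, are not in $L(R)$. Conversely, a word of $H\Sigma^*E$ that lies in $F$ is a code word. One that does not lie in $F$ contains a minimal forbidden word $r$. This occurrence is neither a prefix nor a suffix, because $H$ and $E$ are in $F$ and longer than $r$. Hence ${*}r{*}$ generates the word.

(b) In $z_1G\cdots Gz_n$, the words $a,b,c$ occur only where displayed. These occurrences touch neither each other nor the two ends. So we may regard $a,b,c$ as letters, and ask whether the sequence of occurrences contains $s_1cb\cdots s_{m-1}cb\,s_m$ as a subsequence. This word has $3m-2$ letters. Each $G$ contributes $cabcab$, and no slot contributes $c$.

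Call $j$ a *hit* if $z_j\in\{\omega,\varphi_{s_j}\}$, and match greedily from the left. For $j<\min\{m,n\}$, we claim that the number of letters matched in $z_1G\cdots z_jG$ is $3j+1$ if one of $1,\ldots,j$ is a hit, and is $3j$ otherwise. Indeed, if $s_j$ is still sought when the $j$th copy of $G$ is reached, that copy supplies exactly $s_j,c,b$. If $s_j$ has already been matched, it supplies exactly $c,b,s_{j+1}$. The claim follows by induction.

If $n<m$, at most $3n-2$ letters are matched in all. If $n=m$, the matching is completed exactly when there is a hit. If $n>m$, the $m$th copy of $G$ supplies $s_m$ if it is still needed. ∎

### 4.2 Covers that omit a code word

**Lemma 15** *Let $Q$ have at most $k$ patterns. If $L(R)\subseteq L(Q)$ and some code word $w$ is not in $L(Q)$, then at most one pattern of $Q$ generates any code word.*

*Proof.* For each $\rho\in R$ we modify $w$ to a word $w_\rho\in L(\rho)$. We then choose $q_\rho\in Q$ and a substitution mapping $q_\rho$ to $w_\rho$. A boundary of $w_\rho$, between two letters or at an end, is *open* if it lies inside or at an end of the image of a variable. Because $q_\rho$ is regular, inserting any word at an open boundary gives another word of $L(q_\rho)$.

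(Case 1) $\rho={*}\xi{*}$ with $\xi$ foreign. Obtain $w_\rho$ by changing the second letter of $w$ to $\xi$. This position is not in the image of a variable, since otherwise $q_\rho$ would generate $w$. So $q_\rho$ contains $\xi$.

(Case 2) $\rho={*}r{*}$ with $r=\alpha u\alpha'$ binary, where $\alpha,\alpha'$ are letters. Both $\alpha u$ and $u\alpha'$ occur in $H_0$, and $H$ has two copies of $H_0$. So we can write

$$w=w_1\,\alpha u\,w_2\,u\alpha'\,w_3,\qquad w_\rho=w_1\,\alpha u\alpha'\,w_3,$$

with $w_1$ and $w_3$ non-empty. For every splitting $u=u_1u_2$, inserting $u_2w_2u_1$ between $\alpha u_1$ and $u_2\alpha'$ turns $w_\rho$ into $w$. Thus no boundary inside this occurrence of $r$ is open, and a segment of $q_\rho$ contains $r$.

In both cases the word forbidden by $\rho$ is the only minimal forbidden word in $w_\rho$, because every factor of $w_\rho$ either contains it or is a factor of $w$. So the patterns $q_\rho$ chosen so far are distinct, and none of them generates a word of $F$.

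(Case 3) $\rho=u1{*}$ with $u=(G\omega)^iG$. Obtain $w_\rho$ by deleting the prefix $(G\omega)^{h-i}$ from $w$. Then $w_\rho$ begins with $uG$, and $u$ is a prefix of both words. Since $w_\rho$ is a suffix of $w$, an insertion at any boundary of its prefix $u$, ends included, can restore $w$. None of these boundaries is open, so $q_\rho$ begins with the constants $u1$. These patterns are distinct for distinct $i$ and generate no word beginning with $H$. They differ from the earlier ones because here $w_\rho\in F$.

We have found $k-1$ patterns of $Q$ that generate no code word. ∎

We now examine the remaining pattern. Let $W_\omega$ be the code word with $m$ slots, all equal to $\omega$. Let $W_\epsilon=HG^mE$ be the code word with $m+1$ slots, all empty. An *item* is either a non-empty word without the factor $11$, or a wildcard whose occurrences are the single letters.

**Lemma 16** *Suppose $q$ generates $W_\omega$ and $W_\epsilon$. Then there are a suffix $H'$ of $H$, a prefix $E'$ of $E$, and a sequence of at most $|W_\omega|$ items with the following property. For every word $y$, we have $HyE\in L(q)$ if and only if the items occur in $H'yE'$ in order and without overlap.*

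*Proof.* The words $W_\omega$ and $W_\epsilon$ differ in the letter just after $H$ and in the letter just before $E$. So $q$ has a variable. The constants before its first variable form a prefix of $H$, and the constants after its last variable form a suffix $q_3$ of $E$. Write $E=E'q_3$.

Let $Z$ be the longest suffix of $H$ without $11$. A factor of $HG^mE$ without $11$ lies within $H$, within one $G$, or within $E$. By the choice of $t$, it is no longer than $Z$. Hence $Z0$ is not a factor of $W_\epsilon$, and no segment of $q$ contains it.

Now fix a substitution mapping $q$ to $W_\omega$. All occurrences of $11$ in $W_\omega$ lie within the prefix $H$. A segment that covered one of them and reached beyond $H$ would contain $Z0$. So every segment containing $11$ is placed within $H$.

Let $q_1$ be the shortest prefix of $q$, possibly empty, that includes the constants before the first variable and all segments containing $11$. We have shown that $q_1$ generates a prefix of $H$. Let $H_1$ be the shortest prefix of $H$ that it generates, and write $H=H_1H'$. Then $q=q_1q_2q_3$, where $q_2$ begins and ends with a variable.

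As items, take the segments of $q_2$ and, in the non-erasing case, one wildcard for each variable of $q_2$, in their order in $q_2$. There are at most $|W_\omega|$ of them. If $q$ generates $HyE$, the image of $q_1$ is at least as long as $H_1$, so the items occur in $H'yE'$. Conversely, given such occurrences, all unused letters of $H'yE'$ can be assigned to adjacent variables of $q_2$. ∎

Note that no occurrence of an item crosses a boundary between two $1$s.

### 4.3 The reduction

Let $\Phi$ be a formula as in Theorem 12, with $m$ variables and $5m/3$ clauses. We assume $2m\ge|H|+|E|$, since smaller formulas can be solved directly. Let $S_\Phi$ consist of the following code words:

(1) $W_\omega$ and $W_\epsilon$;

(2) for $1\le j\le m$, the word $W_j$ with $m$ slots, of which the $j$th is $\omega$ and the others are empty;

(3) for each clause, the word $[z_1,\ldots,z_m]$, where $z_j=\varphi_a$ if the clause contains the $j$th variable positively, $z_j=\varphi_b$ if it contains it negatively, and $z_j=\varphi$ otherwise.

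The *test word* $W$ is the code word with $m$ slots, all equal to $\varphi$.

**Lemma 17** *Suppose $S_\Phi\subseteq L(q)$.*

*(a) If $W\in L(q)$, then $q$ generates every code word in $L(q_s)$, for every $s\in\{a,b\}^m$.*

*(b) If $W\notin L(q)$, then some assignment falsifies less than a fraction $\eta$ of the clauses of $\Phi$.*

*Proof.* Take the items given by Lemma 16.

(a) Membership of $HyE$ in $L(q)$ is preserved when words are inserted between adjacent $1$s, at places inside $y$ or at its ends. Let $[z_1,\ldots,z_n]\in L(q_s)$, and apply Lemma 14(b). If $n>m$, the word arises from $W_\epsilon$ by such insertions. If $n=m$ and some $z_j$ is $\omega$, it arises from $W_j$. Otherwise $n=m$, no slot is $\omega$, and some slot is long. By admissibility all slots are then long, and the word arises from $W$.

(b) The number of items is at most $|W_\omega|\le|H|+|E|+58m\le60m$. Write $W=HyE$, and scan $H'yE'$ from the left, taking each item at its earliest possible occurrence. The scan does not find all the items. At each boundary between two $1$s, a definite item is being sought, and the rest of the scan depends only on its place in the sequence and on the remaining text.

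Let $\iota_j$ be the item sought just after the first $K$ copies of $f$ in the $j$th slot. Call $j$ *spoiled* if $\iota_j$ occurs in $f$. If no item is found in one of these $K$ copies, the item then sought does not occur in $f$, and it is still sought after the last of them. So each spoiled slot uses up at least $K$ items. There are therefore at most $60m/K$ spoiled variables. They occur in at most $300m/K<\eta\cdot5m/3$ clauses.

Make the $j$th variable true if $\iota_j$ occurs in $a$, and false otherwise. The wildcard and all common factors of $a=1001$ and $b=10001$ occur in $f$. So if $j$ is not spoiled, $\iota_j$ occurs in at most one of $a$ and $b$.

Suppose that a clause without spoiled variables is false. Its code word arises from $W$ by inserting $a$ or $b$ after $f^K$ in three slots. In each such slot $j$, the literal is false, so $\iota_j$ does not occur in the inserted word. The scan thus passes the inserted words without progress, and otherwise runs as it does on $W$. It fails, contrary to $S_\Phi\subseteq L(q)$. Hence every false clause contains a spoiled variable. ∎

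**Theorem 18** *There is an absolute constant $\kappa$ such that, for every $\Sigma$ with $card(\Sigma)\ge2$ and every fixed $k\ge card(\Sigma)+\kappa$, solving $\mathbf{MINL}(\mathbf{RP},S,k)$ on input $S$ is NP-hard. This holds for both the erasing and the non-erasing languages.*

*Proof.* By Theorem 3, $L(R)$ has a characteristic set $S_R$ within the $k$-unions. It is a fixed finite set, independent of $\Phi$. So $S=S_R\cup S_\Phi$ can be constructed in polynomial time. Let $Q$ be any solution of MINL for $S$. Then $L(R)\subseteq L(Q)$. We show that testing whether $W\in L(Q)$ distinguishes the two cases of Theorem 12.

Suppose $W\notin L(Q)$. By Lemma 15, a single pattern of $Q$ generates all of $S_\Phi$. By Lemma 17(b), some assignment falsifies less than a fraction $\eta$ of the clauses.

It remains to show that $W\notin L(Q)$ when $\Phi$ is satisfiable. Take a satisfying assignment, and let $s_j$ be $a$ if the $j$th variable is true and $b$ otherwise. By Lemma 14, $P=R\cup\{q_s\}$ is a cover of $S$ by $k$ patterns, and $W\notin L(P)$.

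Assume $W\in L(Q)$. If $L(P)\subseteq L(Q)$, the inclusion would be proper, contrary to the minimality of $Q$. So there is a word $w\in L(P)-L(Q)$. It is not in $L(R)$, so it is a code word in $L(q_s)$, by Lemma 14(a). By Lemma 15, a single pattern $q\in Q$ generates $S_\Phi\cup\{W\}$. Lemma 17(a) now gives $w\in L(q)$, a contradiction. ∎

The reduction tests only one word. In contrast to Proposition 11, the hardness therefore persists for any representation of the minimal language that allows membership to be tested in polynomial time.

The same patterns give a lower bound that needs no complexity assumption.

**Proposition 19** *There is an absolute constant $\kappa'$ such that, for fixed $k\ge card(\Sigma)+\kappa'$ and every $m\ge2$, some $k$-union given by regular patterns of total length $O(m)$ has no tell-tale of fewer than $2^m$ words.*

*Proof.* Repeat Section 4.1 with $\varphi_a$ and $\varphi_b$ as the only slots. Let $\kappa'+1$ be the resulting number of binary minimal forbidden words. Let $R$ contain only the patterns ${*}r{*}$, and let $H=E$ be any word of $Y$ longer than $\lambda+1$. Lemmas 13 and 14 hold with the same proofs.

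Let $p=H*d*\cdots*d*E$, with $m-1$ copies of $d$. The language $T=L(R\cup\{p\})$ consists of $L(R)$ and the code words with at least $m$ slots. By Lemma 14, $L(R\cup\{q_s\})$ is $T$ with one word removed, namely the code word with $m$ slots in which $z_j\ne\varphi_{s_j}$ for all $j$. A tell-tale for $T$ must contain each of these $2^m$ words. ∎

## 5 Comparing MINL to FC

We now ask whether MINL can be solved by computing a fittest cover for a large enough $\ell$.

**Corollary 20** *Let $k\ge2$. There is no computable function $\ell$ such that, for all $S$, every solution of $\mathbf{FC}(\mathbf{PAT},S,k,\ell(S))$ solves $\mathbf{MINL}(\mathbf{PAT},S,k)$.*

*Proof.* FC can be solved by examining the finitely many patterns, up to renaming, of length at most $\lceil S\rceil$. Such a function would therefore contradict Corollary 10. ∎

**Proposition 21** *Fix $\Sigma$ and $k$, and consider either erasing or non-erasing regular patterns. For some $\ell=O(\lceil S\rceil^k)$, every solution of $\mathbf{FC}(\mathbf{RP},S,k,\ell)$ solves MINL, and such a solution can be found in polynomial time with an NP oracle.*

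*Proof.* Let $n=\lceil S\rceil$. A pattern that generates a word of $S$ has length at most $2n+1$, after adjacent variables are merged in the erasing case. Chaining the string-matching automata of its segments gives a deterministic automaton with $O(n)$ states for its language. A union of $k$ such languages has one with $O(n^k)$ states, constructible in polynomial time. Two different unions of this kind therefore differ on a word of length at most some $\ell=O(n^k)$.

Suppose a cover $P$ of this kind is not minimal. Take a smaller cover, and discard its patterns that generate no word of $S$. The result has strictly fewer words of length at most $\ell$ than $P$, so $P$ does not solve FC.

The number of words of length at most $\ell$ can be computed from the automaton in polynomial time. With an NP oracle, binary search finds the least such number over all covers, and prefix search finds a cover that attains it. ∎

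**Corollary 22** *For $card(\Sigma)\ge2$ and fixed $k\ge card(\Sigma)+\kappa$, the $k$-unions of regular pattern languages, erasing or non-erasing, are polynomial-time inferable if and only if $\mathrm P=\mathrm{NP}$.*

*Proof.* By Lemma 4(a), a consistent and conservative learner for the class solves MINL when it is given the words of $S$. If it runs in polynomial time, Theorem 18 gives P = NP. The converse follows from Proposition 21 and the learner of Lemma 4(b). ∎

## 6 Concluding remarks

Finite elasticity guarantees that minimal unions lead a learner to the right language, but it does not provide a way to find them. Over every finite alphabet of at least two letters, we have shown the following.

(I) For unions of $k\ge2$ non-erasing pattern languages, finding a minimal cover and learning conservatively with at most $k$ patterns both require exactly a PA degree.

(II) For unions of $k\ge card(\Sigma)+\kappa$ regular pattern languages, MINL is NP-hard, and fittest covers solve it in polynomial time with an NP oracle.

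(III) For unions of $k\ge card(\Sigma)+\kappa'$ regular pattern languages, tell-tales may need exponentially many words.

We have not tried to make $\kappa$ small. It depends on the gap in Theorem 12. Two questions remain open.

(1) What is the least $k$ for which MINL is NP-hard for regular patterns over two letters? Our argument does not settle $k=2$.

(2) For erasing regular patterns, [24] and Theorem 18 place the limit of polynomial-time inference at $k=card(\Sigma)+O(1)$, assuming P ≠ NP. For non-erasing ones it lies between about $card(\Sigma)/2$ and $card(\Sigma)+\kappa$. Where in this range is it?
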